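# The smallest Stein error at a given relative entropy, and its transition at type I error 1/e

Claude

*Autonomous unpublished manuscript*

**Abstract.** In discriminating two quantum states from $n$ copies with type I error at most $\varepsilon$, the optimal type II error decays at a rate given by the relative entropy. We determine how small this error can be over all pairs of states with relative entropy at most $s$. For fixed $s>0$ and $\varepsilon\le 1/e$, the infimum is asymptotic to an explicit constant times $n^{-\lambda}e^{-ns}$, where $\lambda=-\log(1-\varepsilon)$. For fixed $\varepsilon>1/e$, it is asymptotic to an explicit constant times $e^{-ns/\log(1/\varepsilon)}$. Thus the strong converse is uniform in the states exactly when $\varepsilon\le1/e$. Among commuting states we find the exact minimum for all sufficiently large $n$, and we show that non-commuting states can lower it by at most a relative amount $O(1/\log n)$. The proof rests on a sharp inequality for infinitely divisible laws.

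## 1 Introduction

Let $\rho$ and $\sigma$ be density operators on a finite-dimensional Hilbert space, and suppose that we hold $n$ independent copies of one of them. A *test* is an operator $0\le T\le I$ on the $n$ copies, representing the decision in favour of $\rho$. For $\varepsilon\in(0,1)$, the *Stein error* is
$$\beta_{n,\varepsilon}:=\min\{\operatorname{Tr}\sigma^{\otimes n}T:\ T\text{ test},\ \operatorname{Tr}\rho^{\otimes n}(I-T)\le\varepsilon\}.$$
We write $S(\rho\|\sigma)=\operatorname{Tr}\rho(\log\rho-\log\sigma)$ for the relative entropy, which we assume finite, and put
$$\lambda:=-\log(1-\varepsilon),\qquad \kappa:=-\log\varepsilon .$$
The following is due to Hiai and Petz [2] and Ogawa and Nagaoka [3].

**Theorem 1.1.** For every pair of states and every $\varepsilon\in(0,1)$, we have $-\frac1n\log\beta_{n,\varepsilon}\to S(\rho\|\sigma)$.

Audenaert, Mosonyi and Verstraete [1] sought versions of this theorem for finite $n$. Their Theorem 3.3 states the lower bound
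$$\log\beta_{n,\varepsilon}\ge-nS(\rho\|\sigma)-4\sqrt2\,\lambda\sqrt n\,\log\eta,\tag{1}$$
where $\eta=1+\operatorname{Tr}\rho^{3/2}\sigma^{-1/2}+\operatorname{Tr}\rho^{1/2}\sigma^{1/2}$. For a fixed pair, the term of order $\sqrt n$ was identified in [4, 5], and the logarithmic term in [6]. Further finite-size converses, classical and quantum, appear in [7, 8, 9]. All these results use information about the pair beyond its relative entropy. The standard bound that does not is the weak converse
$$\log\beta_{n,\varepsilon}\ge-\frac{nS(\rho\|\sigma)+\log2}{1-\varepsilon}.\tag{2}$$

We look for the best possible bound of this kind, namely
$$B_{n,\varepsilon}(s):=\inf\{\beta_{n,\varepsilon}:\ S(\rho\|\sigma)\le s\},$$
where the infimum runs over all pairs in all finite dimensions. Theorem 4.2 shows that, for fixed $s>0$ and $\varepsilon$, as $n\to\infty$,
$$B_{n,\varepsilon}(s)\sim\begin{cases}\left(\dfrac{\lambda}{e\,n\,(e^s-1)}\right)^{\lambda}e^{-ns},&0<\varepsilon\le1/e,\\[3mm] \dfrac{\kappa}{e}\,e^{-(n/\kappa+1/2)s},&1/e<\varepsilon<1.\end{cases}\tag{3}$$
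Hence the exponent in (2) is never optimal. For $\varepsilon\le1/e$, the correction in (1) can be replaced by $\lambda\log n+O_{\varepsilon,s}(1)$, with no dependence on $\eta$, and the coefficient $\lambda$ cannot be lowered. The theorem is uniform across the transition, and for commuting states it gives the exact minimum once $n$ is large.

The closest earlier work concerns tails of sums of non-negative random variables with given means. Feige's $1/e$ conjecture was proved in [12], and Samuels' conjecture by Ling [13], with a refinement by Han and Nie [14]. The i.i.d. conjecture of Łuczak, Mieczkowska and Šileikis [15] was proved by Chi, Sun and Wang [16]. Our two extremal pairs are analogues of the two extremal laws in [15]. However, a log-likelihood ratio is not bounded below, and the Stein error is an exponential moment rather than a tail probability. A direct use of [13] gives Proposition 4.1, which holds for every $n$ when $\varepsilon<1/e$, but misses (3) by a power of $n$. The proof of Theorem 4.2 does not use these tail bounds.

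Section 2 collects the tools. Section 3 proves the inequality for infinitely divisible laws, and Section 4 applies it to the Stein error. The computations for binary distributions are in the Appendix.

## 2 Preliminaries

### 2.1 The log-likelihood ratio

Let $\rho=\sum_ia_i|e_i\rangle\langle e_i|$ and $\sigma=\sum_jb_j|f_j\rangle\langle f_j|$ in orthonormal bases, taken equal if the states commute. Following Nussbaum and Szkoła [10], let $X$ take the value $\log(a_i/b_j)$ with probability $a_i|\langle e_i,f_j\rangle|^2$. Then
$$\mathbb EX=S(\rho\|\sigma),\qquad \mathbb Ee^{-X}\le1.\tag{4}$$
Let $Z$ be the sum of $n$ independent copies of $X$. The next lemma is the harmonic-mean form of the bound in [10]; see also [11, Theorem 4.2].

**Lemma 2.1.** For all $K>0$ and $z\in\mathbb R$,
$$\beta_{n,\varepsilon}\ge e^{-z}\left(\mathbb E\,\frac1{K^{-1}+e^{Z-z}}-K\varepsilon\right).\tag{5}$$
For commuting states the fraction may be replaced by $\min\{K,e^{z-Z}\}$. Moreover, for all states,
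$$\sqrt{\mathbb P(Z\le z)}\le\sqrt\varepsilon+\sqrt{e^z\beta_{n,\varepsilon}}.\tag{6}$$

*Proof.* By using product bases, we may take $n=1$. Put $\gamma=Ke^{-z}$. Since $T\ge T^2$ and $I-T\ge(I-T)^2$,
$$\begin{aligned}\gamma\operatorname{Tr}\rho(I-T)+\operatorname{Tr}\sigma T&\ge\sum_{i,j}\Big(\gamma a_i|\langle e_i,(I-T)f_j\rangle|^2+b_j|\langle e_i,Tf_j\rangle|^2\Big)\\&\ge\sum_{i,j:\,a_i>0}\frac{\gamma a_ib_j}{\gamma a_i+b_j}|\langle e_i,f_j\rangle|^2 .\end{aligned}$$
This gives (5). For commuting states the left side is at least $\sum_i\min\{\gamma a_i,b_i\}$. Finally, if $u=\mathbb P(Z\le z)>\varepsilon$, the expectation in (5) is at least $uK/(1+K)$, and the choice $1+K=\sqrt{u/\varepsilon}$ gives (6). ∎

We treat both cases with one minorant. Let $\phi$ be the convex function equal to $e^{-y}$ for $y\ge-\log1.1$ and continued to the left with slope $-1.1$. Put
$$h_K(y):=\begin{cases}K,&y\le-K/100,\\ \phi(y),&y>-K/100,\end{cases}\qquad\quad \chi(u):=\frac{u^2}{1+u}.$$
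The function $\chi$ is convex and increasing on $[0,\infty)$.

**Lemma 2.2.** There is an absolute constant $c_0>0$ such that, for all large $K$, the function $h_K$ is positive and non-increasing, and
$$h_K(y)\le\min\{K,e^{-y}\},\qquad h_K(y)\le\frac1{K^{-1}+e^y}+\frac{e^4}{K},\tag{7}$$
$$h_K(y)\ge\min\{K,\phi(y)\}\ge1-y+0.9(y-1)_++c_0\chi(|y|)-1.1(-y-0.9K)_+.\tag{8}$$

*Proof.* We have $\phi(y)\le e^{-y}$ everywhere, and $\phi(y)\le1+1.1|y|$ for $y\le0$. This gives monotonicity and the first part of (7). For the second part, consider three ranges.

- For $y\ge-2$, the fraction is at least $e^{-y}-e^4/K$.
- For $y\le-K/100$, it is at least $K-K^2e^{-K/100}$.
- In between, $(1+1.1|y|)(K^{-1}+e^{y})<1$.

The function $\phi(y)-1+y-0.9(y-1)_+$ is positive for $y\ne0$, quadratic near $0$, and grows linearly at $\pm\infty$. It therefore dominates $c_0\chi(|y|)$ for some $c_0>0$. Since $\phi(-0.9K)\le K$, we also have $\min\{K,\phi(y)\}\ge\phi(y)-1.1(-y-0.9K)_+$, and (8) follows. ∎

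### 2.2 Sums of independent random variables

The following is a variant of the stopping argument of Hoffmann-Jørgensen.

**Lemma 2.3.** Let $R$ be a finite sum of independent centred variables, each at most $c\ge0$, and let $r=\mathbb ER_+$. Then $\mathbb E(R-c-u)_+\le r^2/u$ for all $u>0$.

*Proof.* By Doob's inequality, some partial sum exceeds $u$ with probability at most $r/u$. The first such sum is at most $u+c$. By Jensen's inequality, the positive part of the sum of the remaining terms has conditional expectation at most $r$. ∎

We also need standard facts about triangular arrays; see [18, Chapter XVII].

**Lemma 2.4.** Let $W_n$ be a sum of $n$ independent copies of $Y_n$, and suppose that $W_n$ converges in law to $W$. Then $W$ is infinitely divisible, with a Lévy measure $\nu$, and:

1. $n(\mathbb Ee^{i\xi Y_n}-1)$ converges to the characteristic exponent of $W$;
2. $n\mathbb P(Y_n\in D)\to\nu(D)$ for every $\nu$-continuity set $D$ bounded away from $0$;
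3. the first two moments of $Y_n$ clipped to a fixed interval $[-c,c]$ are $O(1/n)$.

If in addition $Y_n\ge-c$, the negative parts of $W_n$ are uniformly integrable. Indeed, $W_n$ then dominates the sum of the clipped variables, which is bounded in $L^2$.

## 3 Infinitely divisible laws

Let $k(x):=x-1-\log x$. The function $k(x)-(x-1)^2/(2x)$ is increasing and vanishes at $1$, so
$$k(x)\le\frac{(x-1)^2}{2x}\quad(0<x\le1),\qquad k(x)\ge\frac{(x-1)^2}{2x}\quad(x\ge1).\tag{9}$$
Fix $b\ge0$. For an integrable random variable $W$ and $t\in\mathbb R$, put
$$F=\mathbb P(W<t),\qquad L=\mathbb E(t-W)_+,\qquad M=\mathbb E(W-t)_+,$$
$$G(t):=-b\log(1-F)-L+\frac{MF}{k(F)}.$$
We set $G(t)=0$ if $F=0$, and $G(t)=+\infty$ if $F=1$.

Let $F_1,L_1,M_1$ be the same quantities at $t+a$, and abbreviate $k=k(F)$, $k_1=k(F_1)$ and $\bar F=1-F$. Regard $G$ as a function of $(F,L,M)$. Its derivative in the direction $(F_1-F,L_1-L,M_1-M)$ is
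$$\mathcal E(a):=\Big(\frac b{\bar F}+\frac Mk+\frac{M\bar F}{k^2}\Big)(F_1-F)-(L_1-L)+\frac Fk(M_1-M).$$

**Lemma 3.1.** Let $0\ne a\le b$. Suppose that $0<F<1$ and $G(t)\le\min\{0,G(t+a)\}$. Then $\mathcal E(a)\ge0$. Equality is possible only if

- (i) $a=b>0$ and $W\le t$ almost surely, or
- (ii) $b=0$ and $W=t+a$ almost surely on $\{W<t\}$.

*Proof.* Put $x=(F_1-F)/\bar F$, and define $w$ by $L_1-L=aF+w\bar F$. Since $L_1-L$ is the integral of the distribution function from $t$ to $t+a$, we have
$$0\le w\le ax,\qquad M_1-M=-(a-w)\bar F .$$

If $x=0$, then $\mathcal E(a)=G(t+a)-G(t)\ge0$. This quantity equals $-aF(1+\bar F/k)$, so it is not zero. If $x=1$, then $M_1=0$ and
$$\mathcal E(a)=b-a+M\Big(1+\frac{\bar F}k+\frac{\bar F^2-Fk}{k^2}\Big).$$
By (9) this is non-negative, and it vanishes only in case (i).

For the other values of $x$, put
$$l=-\log(1-x),\qquad v=\frac{x\bar F^2}{Fk},$$
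$$\Xi=L_1+b\log(1-F_1)+G(t)=\frac{MF}k+aF+w\bar F-bl .$$
Using $(M_1-M)(F_1-F)/k=-(a-w)Fv$, we can rewrite $\mathcal E$ as
$$\mathcal E(a)=\Big[\frac{M_1F_1}k-(1-v)\Xi\Big]+b\big(x-(1-v)l\big)-vw.\tag{10}$$
If $F_1>0$, the hypothesis $G(t+a)\ge G(t)$ reads $M_1F_1\ge k_1\Xi$. The bracket in (10) is then at least $\Gamma\Xi$, where
$$\Gamma:=\frac{k_1}k-1+v=\frac{k(F_1/F)}{k(F)}>0 .$$

Suppose that $a<0$. Then $v\le2x<0$ by (9). Hence $-vw\ge0$, and
$$x-(1-v)l=(1+|v|)\log(1+|x|)-|x|>0 .$$
If $\Xi>0$, then $F_1>0$, because $F_1=0$ would give $\Xi=G(t)\le0$. So the bracket is positive. If $\Xi\le0$, the bracket is at least $M_1F_1/k$, and $M_1>0$. Thus $\mathcal E(a)\ge0$, and equality forces $b=w=F_1=0$. This is case (ii).

Suppose finally that $0<a\le b$ and $0<x<1$. Dropping the term $MF/k$ from $\Xi$ gives
$$\mathcal E(a)\ge\Gamma(aF+w\bar F)-vw+b(x-lk_1/k).$$
With $F$ and $F_1$ fixed, the right side is affine in $(a,w)$. It suffices to show that it is positive at $(0,0)$, $(b,0)$ and $(b,bx)$. Convexity gives $k_1\le(1-x)k$, and $(1-x)l<x$. This settles the first two points. At the third, the value is
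$$\frac bk\Big[k(F_1/F)\,F(1-x)-k_1(l-x)\Big].$$
Apply (9) at $F_1/F$, at $F_1$, and at $1-x$. The first product is at least $x^2\bar F^2(1-x)/(2F_1)$, and the second is at most half of that. ∎

**Proposition 3.2.** Let $W$ be integrable and infinitely divisible, with Lévy measure $\nu$ supported in $[-b,\infty)$. Whenever $0<F<1$,
$$L\le-b\log(1-F)+\frac{MF}{k(F)}.\tag{11}$$
If equality holds and $\nu\ne0$, there is a Poisson variable $N$ such that, in law, either $b>0$ and $W=t-bN$, or $b=0$ and $W=t+y(N-1)$ for some $y>0$.

*Proof.* First let $b>0$, and let $\nu$ be finitely supported in a lattice $h\mathbb Z$. Let $(W_u)_{0\le u\le1}$ be the compound Poisson process with jump measure $\nu$, and let $G(u,t)$ be the function $G$ for $W_u$. Where $0<F<1$, the forward equation gives
$$\partial_uG(u,t)=\int\mathcal E(-y)\,\nu(dy).\tag{12}$$

Suppose that $G(1,t_0)<0$, and restrict $t$ to $t_0+h\mathbb Z$. The function $G$ is continuous in $u$, with values in $(-\infty,\infty]$, and $G(0,t)\ge0$. Uniformly in $u$, we have $G\ge-L\to0$ as $t\to-\infty$. Also $G\to\infty$ uniformly as $t\to\infty$, since $1-F=O(e^{-2t/b})$ and $L\le t+O(1)$.

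For small $\delta>0$, the function $G+\delta u$ therefore attains a negative minimum, at a point with $u>0$ and $0<F<1$. There $\partial_uG\le-\delta$. But Lemma 3.1 applies at this point and makes (12) non-negative, a contradiction.

To approximate a general $W$, delete the jumps of modulus outside $[\sqrt h,1/h]$ and round the others up to $h\mathbb Z$. Replace the Gaussian part by compensated jumps of size $h$ with the same variance, and restore the mean by a shift. As $h\to0$, these laws converge to that of $W$ in the $L^1$ Wasserstein distance. This proves (11) at continuity points of the distribution function, and then at every $t$ by left continuity. Letting $b\downarrow0$ covers $b=0$.

Now suppose that equality holds at $t$. Let $\nu_0$ be the restriction of $\nu$ to $\{|y|>\delta\}$, and multiply the rate of these jumps by $1+u$, where $|u|<1$. By (11), $G(t)$ is minimal at $u=0$, so $\int\mathcal E(-y)\,\nu_0(dy)=0$. Since $\delta$ is arbitrary, $\nu$-almost every $y$ falls under (i) or (ii) of Lemma 3.1, with $a=-y$.

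In either case $\nu$ is a point mass. Also $W$ is bounded on one side, so it has no Gaussian part. The endpoint of its support is $t$ in case (i) and $t-y$ in case (ii), which gives the two stated laws. ∎

**Remark 3.3.** The idea of tracking the conditional mean $L/F$ together with $F$ appears in [13, 14], and the case $b=0$ of (11) is the infinitely divisible form of [13, Claim 3.2]. For $F\le1/e$, (11) implies $t-\mathbb EW\le-b\log(1-F)$. This consequence is a limiting form of the theorem of [16]; compare [17, Lemma 35]. We need the joint inequality and its equality cases.

## 4 Optimal type II errors

We begin with an explicit bound that holds for every $n$.

**Proposition 4.1.** If $s>0$, $S(\rho\|\sigma)\le s$ and $\varepsilon<u\le1/e$, then for every $n$,
$$\beta_{n,\varepsilon}\ge(\sqrt u-\sqrt\varepsilon)^2\,(ne^s)^{-u/(1-u)}\,e^{-ns-1}.$$

*Proof.* By [13, Corollary 1.3], a sum $V$ of independent non-negative variables with means at most $m$ satisfies
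$$\mathbb P(V<\mathbb EV+\delta m)\ge\min\{\delta/(1+\delta),\,1/e\},\qquad\delta>0 .$$
Let $c=\log n-1$. From $y_+\le y+e^{-y-1}$ and (4), we get $\mathbb E(X+c)_+\le s+c+1/n\le s+\log n$. Taking $\delta=u/(1-u)$ shows that $Z\le ns+1+\delta(s+\log n)$ with probability at least $u$. Now apply (6). ∎

Next we describe the extremal pairs. Let $d_2$ be the binary relative entropy, and let $\theta(x,s)\in(0,x)$ solve $d_2(x\|\theta)=s$. Take $\rho=\operatorname{diag}(x,1-x)$ and $\sigma=\operatorname{diag}(\theta,1-\theta)$, and measure each copy. We may accept $\rho$ when *every* copy gives the first outcome, or when *at least one* does. With $x$ chosen to make the type I error equal to $\varepsilon$, the type II errors are
$$\beta^\wedge:=\theta\big((1-\varepsilon)^{1/n},s\big)^n,\qquad \beta^\vee:=1-\Big(1-\theta\big(1-\varepsilon^{1/n},s\big)\Big)^n .$$
Thus $B_{n,\varepsilon}(s)\le\beta^*:=\min\{\beta^\wedge,\beta^\vee\}$. Suppose that $ns\to\infty$, with $s$ bounded and $\varepsilon$ in a compact subset of $(0,1)$. Then Lemma A.1 gives
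$$\beta^\wedge\sim\Big(\frac\lambda{en(e^s-1)}\Big)^\lambda e^{-ns},\qquad\beta^\vee\sim\frac\kappa e\,e^{-(n/\kappa+1/2)s}.\tag{13}$$
So (3) follows from the next theorem.

**Theorem 4.2.** For every compact $\mathcal I\subset(0,1)$ and every $s_0>0$, there is a constant $C$ with the following property. Let $\varepsilon\in\mathcal I$, $s\le s_0$ and $ns\ge C$. Then all states with $S(\rho\|\sigma)\le s$ satisfy
$$\beta_{n,\varepsilon}\ge\Big(1-\frac C{\log(ns)}\Big)\beta^* .$$
If they commute, then $\beta_{n,\varepsilon}\ge\beta^*$. Hence $\beta^*$ is the exact minimum over commuting pairs.

*Proof.* If no $C$ works, there is a sequence of counterexamples with $C\to\infty$. Along it, $\Lambda:=\log(ns)\to\infty$, $n\to\infty$ and $\beta_{n,\varepsilon}\le\beta^*$. We pass to subsequences freely, and denote the limits of $\varepsilon,\lambda,\kappa$ by $\bar\varepsilon,\bar\lambda,\bar\kappa$. We will find $z$ and $K\ge\Lambda/2$ such that $Q:=\mathbb Eh_K(Z-z)-K\varepsilon$ satisfies
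$$\liminf Q>0\qquad\text{and}\qquad e^{-z}Q\ge\beta^*\ \text{ eventually}.\tag{14}$$
By Lemma 2.1 and (7), this contradicts the failure of either assertion.

Replace $X$ by $\max\{X,-2\Lambda\}$. This preserves (6) and can only decrease $Q$. If the mean increases by $\zeta$, then
$$\mathbb EX\le s+\zeta,\qquad\mathbb Ee^{-X}\le1-(ns)^2\zeta.\tag{15}$$
Since $X+e^{-X}-1\ge0$, it follows that $n\zeta\to0$. Markov's inequality gives, for $x>0$,
$$n\mathbb P(X<-x)\le\frac{ns}{e^x-1-x},\qquad\mathbb P(Z<-x)\le e^{-x}.\tag{16}$$

*Step 1: the limit law.* Let $t=-\log\beta^*$. By (13),
$$t=\max\{ns+\lambda\Lambda,\ ns/\kappa\}+O(1).$$
Put $\tau=\mathbb E(t-Z)_+$ and $W_n=(Z-t)/\tau$. Then $\tau\ge t-\mathbb EZ\ge\lambda\Lambda-O(1)$, and
$$\mathbb E(-W_n)_+=1,\qquad\mathbb E(W_n)_+=1-\frac{t-\mathbb EZ}\tau\le1 .$$
We may assume that $W_n\to W$ in law, $\Lambda/\tau\to b$ and $\mathbb E(W_n)_+\to M_*$.

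The summands $(X-t/n)/\tau$ are uniformly bounded below, and $t/n=O(1)$. By Lemma 2.4 and (16), $W$ is infinitely divisible with jumps in $[-b,\infty)$. At the threshold $0$ it has $L=1$, by uniform integrability, and $M\le M_*$, by Fatou's lemma. Applying (6) at $t-\delta\tau$ for every $\delta>0$ gives $F\le\bar\varepsilon$. Also $F>0$, since $L=1$.

We claim that
$$-b\log(1-F)+\frac{M_*F}{k(F)}\le1.\tag{17}$$
The ratio $F/k(F)$ is strictly increasing, and equals $1$ at $F=1/e$.

- If $\bar\varepsilon\le1/e$, then (17) follows from $M_*\le1-b\bar\lambda$.
- If $\bar\varepsilon>1/e$, then $\tau\ge(1-\bar\kappa-o(1))t$. So $b=0$, and we may assume that $t/\tau\to D<\infty$. By (16), $W\ge-D$, whence $1=L\le\bar\varepsilon D$. Therefore $M_*\le1-(1-\bar\kappa)D\le k(\bar\varepsilon)/\bar\varepsilon$, which gives (17).

By (17), equality holds in (11) and $M=M_*$. In particular, the $W_n$ are uniformly integrable. The limit is not Gaussian: in the first case $\mathbb EW\le0$ and $0<F<1/2$, and in the second it is non-constant and bounded below. Proposition 3.2 leaves two possibilities:

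- **(∧)** $b>0$, $\bar\varepsilon\le1/e$, and $W=-bN$;
- **(∨)** $b=0$ and $W=y(N-1)$ with $y>0$.

In both, $F=\bar\varepsilon$. For (∧) this follows from $-b\log(1-F)=1\ge b\bar\lambda$, and for (∨) from $k(F)/F=M_*\le k(\bar\varepsilon)/\bar\varepsilon$. So $N$ has mean $\bar\lambda$ in case (∧) and $\bar\kappa$ in case (∨).

*Step 2: rare summands.* In case (∧), put $J=\Lambda$ and call $X$ *rare* if $X<-\frac34J$. In case (∨), put $J=y\tau$, so that $J/\Lambda\to\infty$, and call $X$ rare if $X>\frac12J$.

Let $p$ be the probability that $X$ is rare. Let $\mu_1$ and $\mu_0$ be the conditional means of $X$ when it is rare and when it is not. Define
$$P_j=\binom njp^j(1-p)^{n-j},\qquad q_0=(1-p)e^{-\mu_0},\qquad q_1=pe^{-\mu_1}.$$
Let $R_m$ be a sum of $m$ independent copies of $X-\mu_0$, each conditioned on $X$ not being rare, and let $r=\mathbb E(R_n)_+$. Then
$$np\to\mathbb EN,\qquad r=o(J),\qquad\mu_0=o(J),\qquad|\mu_1-\mu_0|\sim J.\tag{18}$$

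Indeed, Lemma 2.4 gives the first limit. It also shows that the rare summands account for the whole jump part of the characteristic exponent. Conditioned on having no rare summand, $W_n$ therefore converges to a constant, which is $0$ in case (∧) and $-y$ in case (∨). This convergence holds in $L^1$, because the $W_n$ are uniformly integrable and $P_0$ is bounded below. That gives the second and third statements. The fourth then follows from $\mathbb EW_n\to\mathbb EW$.

Below, $K$ will be $0.99J$ or $1.01J$. Since $r=o(K)$,
$$r^2/K=o(1)\,\chi(r/2).\tag{19}$$
So errors of order $r^2/K$ are absorbed entirely by the term $c_0\chi$ in (8). We also use that $\mathbb E(R_m)_+$ is non-decreasing and subadditive in $m$, and that $\mathbb E|R_m+V|\ge\mathbb E(R_m)_+$ for any independent $V$.

*Step 3: case (∧).* Define $\pi$ by $(1-\pi)^n=1-\varepsilon$. Take $K=1.01J$ if $p\ge\pi$, and $K=0.99J$ otherwise. Put
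$$\Delta=\frac{K(1-\varepsilon-P_0)}{P_0}=(1+o(1))Kn(p-\pi)=o(K),\qquad z=n\mu_0-\Delta .$$

With no rare summand, $Z-z$ has the law of $Y=R_n+\Delta$. The terms of $R_n$ are at least $-0.76K$, so Lemma 2.3 gives $\mathbb E(-Y-0.9K)_+=O(r^2/K)$. By (8), Jensen's inequality and (19),
$$\mathbb Eh_K(Y)\ge1-\Delta+0.9\,\mathbb E(Y-1)_+ .$$

With $j\ge1$ rare summands, $Z-z\le R_{n-j}+\Delta-0.74K$. Thus $h_K(Z-z)=K$ unless $R_{n-j}+\Delta>0.72K$. By the inequalities of Markov and Jensen, this exception has probability at most $\mathbb E(Y-1)_+/(0.7K)$.

Since $\lim P_0\ge1-1/e$, eventually $0.9P_0\ge(1-P_0)/0.7$. Summing over $j$ gives
$$Q\ge P_0(1-\Delta)+K(1-P_0-\varepsilon)=P_0,\qquad e^{-z}Q\ge e^\Delta q_0^n .$$

The truncation of $X$ changed neither $p$ nor $q_0$. For the original variable, Jensen's inequality gives $q_0+q_1\le1$, and hence $d_2(1-p\|q_0)\le\mathbb EX\le s$. So $q_0\ge\theta(1-p,s)$. By Lemma A.1(i) and the choice of $K$,
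$$n\log\theta(1-\pi,s)-n\log\theta(1-p,s)=(1+o(1))Jn(p-\pi)\le\Delta .$$
Therefore $e^{-z}Q\ge\beta^\wedge$, and (14) holds.

*Step 4: case (∨).* Define $\pi$ by $(1-\pi)^n=\varepsilon$. Take $K=1.01J$ if $p\le\pi$, and $K=0.99J$ otherwise. Put $A=\mu_1-\mu_0\sim J$ and
$$\Delta=\frac{K(P_0-\varepsilon)}{P_1}=(1+o(1))K\,\frac{\pi-p}\pi=o(K),\qquad z=n\mu_0+A-\Delta .$$
The terms of $R_m$ lie in $[-o(K),0.51K]$, and every rare $X$ satisfies $X-\mu_1\ge-0.51K$. Given $j$ rare summands, $Z-z$ has mean $y_j=\Delta+(j-1)A$. Let $H_j$ be the conditional mean of $h_K(Z-z)$.

- For $j=0$, we have $h_K=K$ unless $R_n>0.9K$. Since $K\mathbb P(R_n>0.9K)\le10\,\mathbb E(R_n-0.8K)_+$, Lemma 2.3 gives $H_0\ge K-O(r^2/K)$.
- For $j=1$, we have $Z-z\ge R_{n-1}-0.52K$. By (8) and Lemma 2.3, $H_1\ge1-\Delta+c_0\chi(r/2)-O(r^2/K)$.
- For $j\ge2$, bound $\phi$ below by its tangent at $y_j\ge(j-1)K/2$. At $Z-z$ this tangent is at most $e^{-y_j}(1+jK-R_{n-j})\le K+(-R_{n-j}-K)_+$. Hence $H_j\ge e^{-y_j}-O(r^2/K)$, uniformly in $j$.

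Since $P_1$ is bounded below, (19) and the choice of $\Delta$ give $Q\ge P_1+\sum_{j\ge2}P_je^{-y_j}$. Consequently
$$e^{-z}Q\ge e^\Delta nq_1q_0^{n-1}+\sum_{j\ge2}\binom njq_1^jq_0^{n-j}\ge e^{(1+o(1))\Delta}\big[(q_0+q_1)^n-q_0^n\big].\tag{20}$$
The last step is Jensen's inequality. The term $j=1$ carries a fraction $1-o(1)$ of the bracket, because $nq_1/q_0=O(e^{-A})$.

Write $q_0+q_1=e^{-\omega}$, $q=e^\omega q_1$ and $s'=d_2(p\|q)$. Then $q<p$, $s'=\mathbb EX-\omega$ and $s'=pA+O(p)$. In particular $ns'\to\infty$. By Jensen's inequality and (15), $\omega\ge(ns)^2\zeta$. It follows that
$$0\le n\omega\le n'(s-s'),\qquad\text{where } n':=\frac n{1-(ns)^{-2}}.\tag{21}$$

Put $\Psi(x,s)=\log\big(1-(1-\theta(x,s))^n\big)$. The bracket in (20) equals $e^{\Psi(p,s')-n\omega}$. Lemma A.1(ii) gives
$$\Psi(\pi,s')-\Psi(p,s')=(1+o(1))J\,\frac{\pi-p}\pi .$$
By the choice of $K$, the factor $e^{(1+o(1))\Delta}$ in (20) makes up for this difference. With (21) we obtain
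$$\log(e^{-z}Q)\ge\Psi(\pi,s')-n'(s-s').$$
If $n'\pi\le1$, Lemma A.1(iii) shows that the right side is at least $\Psi(\pi,s)=\log\beta^\vee$. If $n'\pi>1$, then $\Psi(\pi,s')=-s'/\pi+O(1)\ge-n's'-O(1)$. The right side is then at least $-ns-O(1)$, which eventually exceeds $\log\beta^\wedge$. In either case (14) holds. ∎

**Remark 4.3.** Theorem 4.2 covers a neighbourhood of the transition uniformly. For fixed $s$, (13) shows that the two extremal pairs exchange roles at
$$\varepsilon=\frac1e\Big(1+\frac{\log n}{ns}\log\frac e{e-1}\Big)+O(1/n).$$

**Remark 4.4.** As $x\to1$ with $s$ fixed, the pair behind $\beta^\wedge$ has $\eta\to1+e^{s/2}+e^{-s/2}$. By Jensen's inequality, this is the smallest value of $\eta$ compatible with $S(\rho\|\sigma)=s$. So for $\varepsilon\le1/e$, restricting $\eta$ by any larger constant does not change (3).

The same pair shows that (1) needs a restriction on $\varepsilon$. For fixed $n$ and $s$, as $\varepsilon\to0$, formula (22) below gives $(-\log\beta^\wedge-ns)/\lambda\to\infty$, while $\eta$ stays bounded. The proof in [1] chooses a parameter with $\cosh c=2\lambda$, which is not possible for small $\varepsilon$.

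## 5 Closing remarks

For a fixed pair of states with non-constant $X$, the deviation from Stein's exponent is governed by the central limit theorem and changes sign at $\varepsilon=1/2$ [4, 5]. The most distinguishable pair at a given relative entropy depends on $n$, and it is governed by a Poisson limit. This moves the critical value to $1/e$. By (3),
$$\lim_{n\to\infty}-\frac1n\log B_{n,\varepsilon}(s)=\frac{s}{\min\{1,\log(1/\varepsilon)\}}.$$
Both extremal pairs are commuting qubit states, so the same asymptotics hold in every fixed dimension $d\ge2$.

Two questions remain. First, the constant in Theorem 4.2 comes from a compactness argument and is not explicit, and the theorem says nothing when $ns$ is small. Second, for non-commuting states the relative error $O(1/\log(ns))$ enters only through the harmonic mean in (5). We have not decided whether such states can ever do strictly better than $\beta^*$.

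## Appendix: Binary classical pairs

**Lemma A.1.** In (i) and (ii), let $s$ be bounded, let $ns\to\infty$, and let $c$ stay in a compact subset of $(0,\infty)$.

- (i) At $x=1-c/n$, we have $\theta^n\sim\big(c/(en(e^s-1))\big)^ce^{-ns}$ and $\partial_x\log\theta\sim\log(ns)$.
- (ii) At $x=c/n$, we have $e^\Psi\sim c\,e^{-1-s/x}$ and $\partial_x\Psi\sim s/x^2$.
- (iii) For all $s>0$ and $x\in(0,1)$ with $nx\le1$, we have $-\partial_s\Psi\ge1/x$.

*Proof.* Let $A=\log\frac{x(1-\theta)}{\theta(1-x)}>0$. Implicit differentiation gives
$$\partial_x\log\theta=A\,\frac{1-\theta}{x-\theta},\qquad\partial_s\log\theta=-\frac{1-\theta}{x-\theta},\qquad\frac{\partial\Psi}{\partial\log\theta}=\frac{n\theta(1-\theta)^{n-1}}{1-(1-\theta)^n}.$$

(i) With $\mu=\log(x/\theta)$ we have, exactly,
$$n\mu=ns+cA,\qquad e^A=1+\frac{n(e^\mu-1)}c,\qquad\theta^n=x^ne^{-ns-cA}.\tag{22}$$
Since $A\le\mu+\log(n/c)$, the number $\mu$ is bounded. Hence $n\mu=ns+O(\log(n\mu))$, so $\mu\sim s$ and $e^A\sim n(e^s-1)/c$. Also $n(x-\theta)\to\infty$, so $(1-\theta)/(x-\theta)\to1$. Both claims follow.

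(ii) Here $s=xA+\log\frac{1-x}{1-\theta}$, and the logarithm is negative. Thus $A\ge s/x\to\infty$ and $\theta\sim xe^{-A}=o(x)$. Substituting back gives $A=s/x+1+o(1)$. Since $n\theta\to0$, we have $e^\Psi\sim n\theta$ and $\partial_x\Psi\sim A/x$.

(iii) From $1-(1-\theta)^n\le n\theta$ we get
$$-\partial_s\Psi\ge\frac{(1-\theta)^n}{x-\theta}\ge\frac{1-n\theta}{x-\theta}\ge\frac1x .\qquad∎$$

To obtain (13), use $n(1-(1-\varepsilon)^{1/n})=\lambda+O(1/n)$ in (i), and $1/(1-\varepsilon^{1/n})=n/\kappa+\frac12+O(1/n)$ in (ii).
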